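\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Spatial Conformal Inference between Grid Points:\\ A Sampling Theorem for Isotropic Fields and Randomized Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial data often come on a grid, while predictions are wanted between the grid points. There, conformal methods based on neighboring residuals lack calibration data, since no observed site has the neighbor geometry of the target. We construct finite-sample valid intervals that adapt to smoothness in two situations: a stationary isotropic field on a fixed grid in dimension $d\ge2$, and any stationary field on a grid with random mesh and orientation. Validity needs no mixing, moment or smoothness condition. For a target uniform in a grid cell, we also determine what any valid method can achieve. Intervals with miscoverage $\alpha$ cannot shrink to the truth throughout a frequency band if the worst-case probability of aliasing into that band exceeds $\alpha$. They can if this probability is below $\alpha$ for a slightly larger band. On the line, with the sampling rate uniform over an octave, the limit is exactly $\alpha$ times the Nyquist frequency of the coarsest grid. For small $\alpha$, the optimal length at mesh $h$ and H\"older smoothness $s$ has order $h^s\alpha^{-s/(d-1)}$ in the first situation and $h^s\alpha^{-s/d}$ in the second.
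\end{abstract}

\section{Introduction}

Satellite images, climate model output and systematic surveys record a field on a regular grid. Their users usually need the field somewhere else, at a station or on a finer grid. Kriging supplies an error bar for such a prediction \citep{stein}, but it does so by extending a fitted covariance to distances shorter than any in the data. The sampling theorem \citep{shannon} guarantees exact interpolation, but only if the field is known in advance to have no high frequencies.

Conformal prediction \citep{vovk} replaces such assumptions by calibration. Jiang and Xie \citep{jx} proposed Localized Spatial Conformal Prediction (LSCP), which learns the distribution of a residual from the residuals at its nearest neighbors. Using the neighbors makes the intervals narrow. It also requires the target and its neighbors to resemble the calibration sites and their neighbors. This is natural when all locations are drawn from one distribution. It fails between grid points, however large the grid is.

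The obstacle is aliasing. The function $\cos(2\pi x)$ is constant on the integers, so leave-one-out interpolation is perfect there, yet the error at every midpoint is $2$. This leads to two questions. Can grid data certify their own interpolation error, without a model? If so, how much detail can they certify?

We answer both when the field cannot be tuned to the grid. This is the case if the field is isotropic, or if the mesh and orientation of the grid are drawn at random. The contributions are as follows.
\begin{itemize}
\item {\it Sub-grid conformal prediction (SGCP).} The method fits a local regression and adds an aliasing margin to a quantile of the residuals. We bound its miscoverage at any target, in finite samples, for every stationary isotropic field on a fixed grid ($d\ge2$) and every stationary field on a randomized grid (Theorem~\ref{thm:main}, Corollary~\ref{cor:fixed}). With stationarity alone and a fixed grid, no bounded interval is valid for $\alpha<1/2$ (Proposition~\ref{prop:no}).
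\item {\it A sampling theorem.} In these two situations, valid intervals can shrink to the truth on a frequency band up to the point where the probability of aliasing into it reaches $\alpha$, and not once it exceeds $\alpha$ (Theorem~\ref{thm:sampling}). For isotropic fields on a planar square grid and small $\alpha$, the critical wavelength is exactly $1/\sin(\pi\alpha/4)$ grid spacings.
\item {\it Optimal length.} In the same situations, SGCP with polynomials of degree below $k$ adapts to every H\"older smoothness $s\le k$. For small $\alpha$, its length has the optimal order in both the mesh and $\alpha$ (Theorem~\ref{thm:width}).
\end{itemize}
The negative results apply to all methods, with the target uniform in a grid cell.

\subsection{Literature}

\paragraph{\it Conformal prediction beyond exchangeability.}
Barber et al.\ \citep{beyond} bound the loss of coverage by a measure of non-exchangeability. For stationary sequences, \citep{oliveira,bp} bound it through mixing or switch coefficients, and \citep{bp} allows scores that use neighboring observations. Those scores use the same lags at the test point as in calibration. Off the grid, the test score has a law that no calibration score shares. We take the idea of centering the calibration window at random from Hore and Barber \citep{hore}.

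\paragraph{\it Conformal prediction for spatial data.}
The closest work is \citep{jx} and Mao, Martin and Reich \citep{mao}. The latter prove asymptotic validity at a fixed target on an infill grid, for continuous functions of an $L_2$-continuous process and locally i.i.d.\ noise. Sen and Saha \citep{sen} whiten residuals with a fitted covariance. GeoUniCP \citep{geo} uses the randomness of the observation design to obtain coverage for any fixed field, averaged over unobserved places. Stent and Boull\'e \citep{stent} calibrate bands for functions from repeated samples of whole functions. To our knowledge, no earlier result gives model-free finite-sample coverage between the points of a single grid together with a length that adapts to smoothness.

\paragraph{\it Sampling and adaptation.}
The use of randomization against aliasing goes back at least to Shapiro and Silverman \citep{ss}. The Fourier formula for the variance of a sum over a shifted lattice is classical \citep{kendall}, and lattices of random size are used for integration \citep{kkn}. Our treatment of least squares follows the pattern of \citep{cdl}. These results give mean-square bounds under assumptions on the field, whereas we need an observable error bound that holds without moments. Adaptive confidence intervals for the value of a fixed function are generally impossible \citep{low}, and averaging over locations is a known way to recover adaptation \citep{clm}. Stationarity plays that role here. Our key lemma is in the spirit of low-degree testing \citep{rs}, where a good fit on many random progressions implies a good fit outside a small set.

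\section{Problem setup}

We measure distance in units of the nominal mesh $h$. A real field $Y$ on $\R^d$ is observed on the grid $A\Z^d$, where $A$ is a known, possibly random, matrix. We want an interval $\widehat C$ for $Y(s_0)$. The target $s_0$ may depend on $A$ and on auxiliary randomness. If a pre-trained model with covariates is available, as in \citep{jx}, then $Y$ stands for its residual field.

A method is \emph{valid at level $\alpha$} if
\[
\PP\bigl(Y(s_0)\in\widehat C\bigr)\ge1-\alpha
\]
for every jointly measurable, strictly stationary field $Y$ independent of $(A,s_0)$. The probability is over the field, the grid, the target and any randomization in the method. In all negative results the target is \emph{uniform in a cell}: $s_0=Ao$, with $o$ independent and uniform on $[0,1]^d$.

Two designs are of main interest. Let $\Theta$ be a uniformly distributed orthogonal matrix, and let $\nu$ be independent and uniform on $[1,2]$.
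\begin{description}
\item[(R)] \emph{Rotated grid:} $d\ge2$ and $A=\Theta$. Put $\kappa=d-1$.
\item[(M)] \emph{Random mesh:} $d\ge1$ and $A=\Theta/\nu$. Put $\kappa=d$.
\end{description}

Design (R) is equivalent to observing a stationary \emph{isotropic} field on the \emph{fixed} grid $\Z^d$. Here isotropic means that the finite-dimensional laws are invariant under orthogonal maps. Given such a field $Y$, draw $\Theta$ and apply a method for (R) to $Y(\Theta^{-1}\cdot)$, with target $\Theta s_0$. This field is observed on $\Theta\Z^d$, and its law given $\Theta$ is that of $Y$. Conversely, $Y(\Theta\,\cdot)$ is stationary and isotropic whenever $Y$ is stationary. So a method for isotropic fields on $\Z^d$ is also a method for (R). Every result for (R), positive or negative, therefore holds in the fixed-grid setting.

\section{Method}

\subsection{Background: Calibration on a grid}

The simplest interval is a fitted value plus or minus a quantile of the absolute residuals on the grid. Suppose the field contains a high frequency that the fitted model omits. If that frequency looks rough on the grid, it enlarges the residuals and the interval accounts for it. If it looks smooth on the grid, the fit absorbs it, and the residuals understate the error. Randomizing the grid makes the second case unlikely.

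\subsection{Proposed method: Sub-grid conformal prediction (SGCP)}

Fix a side length $J$ and an integer $M\ge1$. Divide $B=[0,MJ)^d$ into $M^d$ translates of $Q=[0,J)^d$, called \emph{tiles}. Fix a finite-dimensional space $V$ of bounded measurable functions on $Q$, such as the polynomials of a given degree, and translate it to each tile.

\begin{algorithm}[h]
\caption{Sub-grid conformal prediction}
\label{alg}
\begin{algorithmic}[1]
\Require Grid values, target $s_0$, parameters $J,M,V$, level $\alpha_0\in(0,1)$, margin factor $\lambda>0$
\State Draw $U$ uniformly from $B$ and put $f(x)=Y(s_0-U+x)$. In these coordinates the target is $U$ and the grid is $\Lambda=U-s_0+A\Z^d$.
\State On each tile, fit $f$ by least squares in $V$, using the points of $\Lambda$ in that tile. Call the resulting function $f_\Lambda$.
\State Let $\widehat q$ be the $\lceil(1-\alpha_0)n\rceil$-th smallest of the $n$ residuals $|f(x)-f_\Lambda(x)|$, $x\in\Lambda\cap B$.
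\State Let $T=T(\Lambda)$ be the maximum over tiles $Q'$ of $\bigl(|\det A|\,J^{-d}\sum_{x\in\Lambda\cap Q'}|f(x)-f_\Lambda(x)|^2\bigr)^{1/2}$.
\State Return $\widehat C=[\,f_\Lambda(U)-\widehat q-\lambda T,\ f_\Lambda(U)+\widehat q+\lambda T\,]$.
\end{algorithmic}
\end{algorithm}

The margin $\lambda T$ pays for the part of the field that the fit has absorbed by aliasing. The analysis shows that, outside an event of controlled probability, the visible residuals bound this hidden part.

\subsection{Comparison with related methods}

Like LSCP, the method combines a fit to nearby observations with calibration over other sites. It does not assume that a relation learned between grid points carries over to the target. Table~\ref{tab} compares the conditions behind the guarantees.

\begin{table}[h]
\centering\small
\caption{Conditions used by three localized spatial methods.}
\label{tab}
\begin{tabular}{llll}
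\toprule
 & SGCP & LSCP \citep{jx} & Local method of \citep{mao}\\
\midrule
Sites & grid & random locations & infill grid\\
Field & stationary; isotropic & stationary and & $L_2$-continuous process\\
 & if the grid is fixed & mixing noise & and locally i.i.d.\ noise\\
Guarantee & finite-sample bound & finite-sample bound & asymptotic\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical results}

\subsection{Setting}

We write $|F|$ for Lebesgue measure, $\|\cdot\|$ for the $L^2$ norm, and $\widehat\psi(\xi)=\int\psi(x)e^{-i\xi\cdot x}dx$. Functions on a tile or on $B$ are extended by zero. For a translate $\Lambda$ of $A\Z^d$, put
\[
\langle f,g\rangle_\Lambda=|\det A|\sum_{x\in\Lambda}f(x)g(x),\qquad \|f\|_\Lambda^2=\langle f,f\rangle_\Lambda .
\]
Let $P_\Lambda$ be the least-squares projection onto $V$, applied tile by tile, so that $f_\Lambda=P_\Lambda f$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$ and on the constant $K$ in Assumption~\ref{a:design}.

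\subsection{Preliminary}

\paragraph{\it Uniformly shifted grids.}
Call $\Lambda=y+A\Z^d$ \emph{uniformly shifted} if, given $A$, the shift $y$ is uniform modulo $A\Z^d$. Let $L^*=2\pi A^{-\top}\Z^d\setminus\{0\}$ be the set of nonzero points of the dual lattice, and let $\mu(F)=\E\,\#(L^*\cap F)$. For a uniformly shifted grid,
\begin{align}
\E\Bigl[|\det A|\sum_{x\in\Lambda}\Psi(x,\Lambda)\Bigr]&=\int\E\,\Psi(x,x+A\Z^d)\,dx,\label{campbell}\\
\E\langle\psi,1\rangle_\Lambda=\int\psi,\qquad \Var\langle\psi,1\rangle_\Lambda&=\int|\widehat\psi|^2\,d\mu .\label{kendall}
\end{align}
Here $\Psi\ge0$ may also depend on $A$, and $\psi\in L^2$ has compact support. The first identity holds because the translates of a fundamental cell tile $\R^d$. The second is Parseval's identity for the periodic function $y\mapsto\langle\psi,1\rangle_{y+A\Z^d}$. Its Fourier coefficients are the values of $\widehat\psi$ on the dual lattice.

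\paragraph{\it Aliasing.}
Two frequencies are indistinguishable on the grid when they differ by a point of $L^*$. Define the \emph{aliasing function} of the design and the \emph{aliasing coefficient} of the space $V$ by
\[
a(b)=\sup_{\xi\in\R^d}\mu\{\zeta:|\zeta-\xi|<b\},\qquad
\beta=\sup\bigl\{\E\|P_\Lambda e\|_\Lambda^2:\ e\in L^2(Q),\ e\perp V,\ \|e\|=1\bigr\},
\]
where $\Lambda$ is uniformly shifted. Under Assumption~\ref{a:design}, dual points are at least $2\pi$ apart. So for $b\le\pi$, the number $a(b)$ is the worst-case probability that a frequency aliases into the band $\{|\omega|<b\}$. The number $\beta$ is the worst-case share of the energy outside $V$ that the fit absorbs.

\subsection{Assumptions}

\begin{assumption}[Randomized grid]\label{a:design}
Almost surely $\|A\|_{\rm op}\le1$ and $\|A^{-1}\|_{\rm op}\le K$. Moreover,
\[
|\E e^{i\xi\cdot Au}|\le K(|\xi||u|)^{-1/2}\qquad\text{for all }\xi\ne0,\ u\in\Z^d\setminus\{0\}.
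\]
\end{assumption}

Both (R) and (M) satisfy this. For $d\ge2$, the Fourier transform of the uniform measure on the sphere is $O(|\xi|^{-(d-1)/2})$. For $d=1$, the variable $1/\nu$ has a density of bounded variation.

\begin{assumption}[Stable fit]\label{a:fit}
We have $J\ge2\sqrt d$, and $\frac12\|g\|^2\le\|g\|_\Lambda^2\le\frac32\|g\|^2$ for every $g\in V$ and every translate $\Lambda$ of every possible grid.
\end{assumption}

This is a condition on the user's choice of $V$. We verify it for the spaces used below.

\subsection{Coverage guarantee}

The first lemma says that averages over a large piece of the grid are close to integrals.

\begin{lemma}[Grid averages]\label{l:avg}
Under Assumption~\ref{a:design}, $a(\rho)\le C\sqrt\rho$ for $0<\rho\le1$. If $\psi\in L^2$ is supported in a cube of side $L\ge1$ and $\Lambda$ is uniformly shifted, then
\[
\Var\langle\psi,1\rangle_\Lambda\le C\,a(1/L)\,L^d\|\psi\|^2 .
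\]
In particular, $\Var\langle\psi,1\rangle_\Lambda\le\tau|B|\,\|\psi\|^2$ for $\psi$ supported in $B$, where $\tau=CM^{-1/2}$.
\end{lemma}

The second lemma is the main step. If a function fits well on slightly more than a fraction $\beta$ of all grids, then it fits well in the continuum, outside a small set. The exceptional set is needed because the function may be enormous on a set that most grids miss.

\begin{lemma}[From grids to the continuum]\label{l:structure}
Under Assumptions~\ref{a:design} and~\ref{a:fit}, let $f:B\to\R$ be measurable, let $v\ge0$ and let $0<\eta<1$. Suppose that $\varepsilon=\PP(T(\Lambda)\le v)>\beta+2\eta$ for a uniformly shifted grid. Then there are a set $G\subset B$ and a function $g$, belonging to $V$ on each tile, such that $e=(f-g)\one_{B\setminus G}$ is orthogonal to $V$ on each tile and
\[
\|e\|^2\le\frac{\varepsilon}{\varepsilon-\beta-2\eta}\,v^2|B|,\qquad
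J^d\,\frac{|G|}{|B|}\le C\tau\Bigl(\frac{J^d}{\eta}\Bigr)^{2d+4}.
\]
\end{lemma}

Together they give the coverage bound. We state it first for a fixed function and a uniform target.

\begin{theorem}[Coverage for every function]\label{thm:main}
Under Assumptions~\ref{a:design} and~\ref{a:fit}, let $f:B\to\R$ be any measurable function. Let $U$ be uniform on $B$ and independent of $(A,s_0)$, and run steps 2--4 of Algorithm~\ref{alg} on $\Lambda=U-s_0+A\Z^d$. Put
\[
\Delta=\beta\Bigl(1+\frac4\lambda\Bigr)^2+C\Bigl(1+\frac1\lambda\Bigr)J^dM^{-1/(4d+10)} .
\]
Then
\[
\PP\bigl(|f(U)-f_\Lambda(U)|>\widehat q+\lambda T\bigr)\le\alpha_0+\Delta,\qquad
\PP\bigl(|f(U)-f_\Lambda(U)|<\widehat q-\lambda T\bigr)\le1-\alpha_0+\Delta .
\]
\end{theorem}

Stationarity turns the average over targets into a statement about each target.

\begin{corollary}[Coverage at a given target]\label{cor:fixed}
Under Assumptions~\ref{a:design} and~\ref{a:fit}, Algorithm~\ref{alg} is valid at level $\alpha_0+\Delta$ for every target $s_0$. For $d\ge2$, the same bound therefore holds for every jointly measurable stationary isotropic field on the fixed grid $\Z^d$, when the tiles are rotated uniformly at random.
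\end{corollary}

The second term of $\Delta$ vanishes as the number of tiles grows. The first is at least $\beta$ whatever the margin. We next show that a term of this kind is unavoidable.

\subsection{A sampling theorem}

Let $Y_\omega(x)=\cos(\omega\cdot x+\Phi)$, with $\Phi$ uniform on $[0,2\pi]$. Take the target uniform in a cell. Call a bandwidth $b\in(0,\pi]$ \emph{resolvable at level $\alpha$} if there is a sequence of methods $\widehat C_n$, each valid at level $\alpha$, such that
\[
\sup_{y\in\widehat C_n}|y-Y_\omega(s_0)|\to0\quad\text{in probability under }Y_\omega,\text{ for every }|\omega|<b .
\]
The methods may use the entire infinite grid. In the fixed-grid isotropic setting, the wave has a uniformly random direction. If validity were required only for these waves, every $b\le\pi$ would be resolvable.

\begin{theorem}[Sampling theorem]\label{thm:sampling}
Let Assumption~\ref{a:design} hold, and let $\alpha\in(0,1)$ and $b\in(0,\pi]$.
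\begin{enumerate}
\item[(a)] If $a(b')<\alpha$ for some $b'\in(b,\pi]$, then $b$ is resolvable at level $\alpha$. More precisely, there is a constant $C'$ such that for every $\gamma>0$ there is a method with the following properties. It uses finitely many grid values and is valid at level $\alpha$ for every target. For every bounded continuous $g$ with spectrum in $\{|\omega|\le b\}$, its length is at most
\[
C'\Bigl(\max_{x\text{ used}}|Y(x)-g(x)|+\gamma\|g\|_\infty\Bigr).
\]
If $Y=g$, the whole interval lies within $\gamma\|g\|_\infty$ of $Y(s_0)$.
\item[(b)] If $a(b)>\alpha$, then $b$ is not resolvable at level $\alpha$.
\end{enumerate}
\end{theorem}

The method in (a) is SGCP with a smooth taper and a basis of concentrated functions in the manner of Slepian \citep{slepian}. Section~\ref{s:ex} computes the threshold in two cases.

\subsection{Optimal length}

Write $s=m+\sigma$ with $m\ge0$ an integer and $0<\sigma\le1$. Let $|Y|_s$ be the largest $\sigma$-H\"older constant of the partial derivatives of $Y$ of order $m$.

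\begin{theorem}[Adaptation and its price]\label{thm:width}
Consider design (R) or (M), and fix an integer $k\ge1$. Constants below depend only on $d$, $k$ and $s$.
\begin{enumerate}
\item[(a)] Let $V$ be the polynomials of degree below $k$. For every $\alpha\in(0,1)$, one can choose $J\le C\alpha^{-1/\kappa}$, $M\le C\alpha^{-C}$, $\alpha_0$ and $\lambda$ so that Algorithm~\ref{alg} is valid at level $\alpha$ for every target. For every $s\in(0,k]$, its length is at most $C\alpha^{-s/\kappa}|Y|_s$, with the seminorm taken over the window used.
\item[(b)] Let $s>0$ and $\alpha\le c$, and take the target uniform in a cell. For every method valid at level $\alpha$, there is a stationary field with $|Y|_s\le1$ on which the length exceeds $c\,\alpha^{-s/\kappa}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

In physical units the optimal length is $(h\alpha^{-1/\kappa})^s$, up to constants. For model-free inference, a grid of mesh $h$ thus has resolution $h\alpha^{-1/\kappa}$. By (b), a method whose length on $1$-Lipschitz fields stays bounded as $\alpha\to0$ is invalid for small $\alpha$. An example is the interval given by an empirical quantile of the differences between adjacent grid values.

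\begin{corollary}[Mat\'ern fields]\label{cor:matern}
Suppose that, in physical units, $Y$ has finite variance and a spectral density at most $(1+|\xi|)^{-2s-d}$, with $0<s<k$. For $h\le1$, the interval of Theorem~\ref{thm:width}(a) has expected length at most $C_{\alpha,d,k,s}\,h^s$.
\end{corollary}

This is the order in $h$ of the Kriging interval for a Mat\'ern field of known smoothness $s$ \citep{stein}.

\section{Examples}\label{s:ex}

\subsection{Two exact resolution limits}

\begin{corollary}\label{cor:exact}
\begin{enumerate}
\item[(a)] For $d=1$, design (M) and any $\alpha\in(0,1)$, every $b<\alpha\pi$ is resolvable at level $\alpha$, and no $b>\alpha\pi$ is.
\item[(b)] For stationary isotropic fields on the fixed grid $\Z^2$, put $b_\alpha=2\pi\sin(\pi\alpha/4)$. For $\alpha<2/3$, no $b>b_\alpha$ is resolvable at level $\alpha$. For all sufficiently small $\alpha$, every $b<b_\alpha$ is.
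\end{enumerate}
\end{corollary}

In (a), $\pi$ is the Nyquist frequency of the coarsest grid. Certifying a reconstruction at the $90\%$ level therefore requires that grid to sample at ten times the Nyquist rate. In (b), no band that is resolvable at the $90\%$ level reaches a wavelength of $12.7$ grid spacings.

\subsection{A fixed grid without isotropy}

Some protection against alignment with the grid is necessary.

\begin{proposition}\label{prop:no}
Let the grid be $\Z^d$ and the target uniform in a cell. A method that always returns a bounded interval is not valid for all stationary fields at any level $\alpha<1/2$.
\end{proposition}

\section{Conclusion}

For stationary fields, grid data can certify their own interpolation error if the field is isotropic in dimension at least two or the grid is randomized. The certifiable bandwidth is set by the miscoverage level, through the probability of aliasing.

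The guarantees average over the field and the randomization, and are not conditional on the realized grid. The required number of tiles is polynomial in $1/\alpha$ in Theorem~\ref{thm:width}, but the exponent is large, and we have not evaluated the method numerically. Sharper constants and the boundary case $a(b)=\alpha$ remain open.

\begin{thebibliography}{99}\small
\bibitem{beyond} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. Conformal prediction beyond exchangeability. \emph{Ann. Statist.} 51, 2023.
\bibitem{bp} R.~F. Barber and A.~Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471, 2025.
\bibitem{clm} T.~T. Cai, M.~Low and Z.~Ma. Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.} 109, 2014.
\bibitem{cdl} A.~Cohen, M.~A. Davenport and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.
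\bibitem{geo} GeoUniCP: Geographic conformal prediction whose validity follows the observation design. arXiv:2612.12519, 2026.
\bibitem{hore} R.~Hore and R.~F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. \emph{J. R. Stat. Soc. B} 87, 2025.
\bibitem{huxley} M.~N. Huxley. \emph{Area, Lattice Points, and Exponential Sums}. Oxford University Press, 1996.
\bibitem{jx} H.~Jiang and Y.~Xie. Spatial conformal inference through localized quantile regression. arXiv:2412.01098, 2024.
\bibitem{kendall} D.~G. Kendall. On the number of lattice points inside a random oval. \emph{Quart. J. Math.} 19, 1948.
\bibitem{kkn} P.~Kritzer, F.~Y. Kuo, D.~Nuyens and M.~Ullrich. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. \emph{J. Approx. Theory} 240, 2019.
\bibitem{low} M.~G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 1997.
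\bibitem{mao} H.~Mao, R.~Martin and B.~J. Reich. Valid model-free spatial prediction. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem{oliveira} R.~I. Oliveira, P.~Orenstein, T.~Ramos and J.~V. Romano. Split conformal prediction and non-exchangeable data. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{rs} R.~Rubinfeld and M.~Sudan. Robust characterizations of polynomials with applications to program testing. \emph{SIAM J. Comput.} 25, 1996.
\bibitem{sen} A.~B. Sen and A.~Saha. Conformal prediction for spatially dependent data via sequential whitening. arXiv:2610.10168, 2026.
\bibitem{shannon} C.~E. Shannon. Communication in the presence of noise. \emph{Proc. IRE} 37, 1949.
\bibitem{ss} H.~S. Shapiro and R.~A. Silverman. Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.} 8, 1960.
\bibitem{slepian} D.~Slepian. Prolate spheroidal wave functions, Fourier analysis and uncertainty IV. \emph{Bell System Tech. J.} 43, 1964.
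\bibitem{stein} M.~L. Stein. \emph{Interpolation of Spatial Data}. Springer, 1999.
\bibitem{stent} T.~Stent and N.~Boull\'e. Conformal uncertainty quantification guarantees for neural operators. arXiv:2608.28515, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

We use repeatedly that $K^{-d}\le|\det A|\le1$ and that a tile contains at most $CJ^d$ grid points.

\subsection{Coverage}

\begin{proof}[Proof of Lemma~\ref{l:avg}]
If $|\xi-\zeta|<\rho\le1$ for some $\zeta\in L^*$, then $|\xi|\ge1$ and $A^\top\xi$ is within $\rho$ of $2\pi\Z^d$. Put $N=\lceil1/(\rho\sqrt d)\rceil$ and
\[
F(z)=\Bigl|N^{-d}\sum_{u\in\{0,\dots,N-1\}^d}e^{iz\cdot u}\Bigr|^2=\sum_{|u|_\infty<N}w_ue^{iz\cdot u},\qquad 0\le w_u\le N^{-d}.
\]
Within $\rho$ of $2\pi\Z^d$, every phase in the first sum is at most $1$ in absolute value modulo $2\pi$, so $F\ge\cos^21>1/4$. Hence
\[
a(\rho)\le4\sup_{|\xi|\ge1}\E F(A^\top\xi)\le4N^{-d}\Bigl(1+K\sum_{0<|u|_\infty<N}|u|^{-1/2}\Bigr)\le CN^{-1/2}\le C\sqrt\rho .
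\]

For the variance, center the cube at the origin. Fix a Schwartz function $\chi$ with $|\chi|\ge1$ on $[-\frac12,\frac12]^d$ and with $\widehat\chi$ supported in the open unit ball. Write $\psi=\psi_1\chi(\cdot/L)$ with $\|\psi_1\|\le\|\psi\|$. The convolution formula and the Cauchy--Schwarz inequality give
\[
|\widehat\psi(\zeta)|^2\le CL^d\int_{|\xi-\zeta|<1/L}|\widehat\psi_1(\xi)|^2d\xi .
\]
Integrate against $\mu$, and use \eqref{kendall} and Plancherel's theorem. The last claim is the case $L=MJ$.
\end{proof}

The next lemma shows that a grid through a typical point rarely meets a given small set elsewhere.

\begin{lemma}\label{l:small}
Under Assumption~\ref{a:design}, for measurable $F\subset Q$ and $x\in Q$, let $H_F(x)$ be the probability that $(x+A\Z^d)\setminus\{x\}$ meets $F$. Let $0<\eta<1$ and $m_0=c(\eta/J^d)^{2d+2}$, with $c\le1$ small enough. If $|F|\le m_0$, then $|\{x\in Q:H_F(x)>\eta\}|\le|F|/2$.
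\end{lemma}

\begin{proof}
On $Q$, the function $H_F$ is at most the sum of the functions $x\mapsto\E\one_F(x+Au)$ over $0<|u|\le K\sqrt d\,J$. We have $|\widehat{\one_F}|\le|F|$. By Plancherel's theorem and Assumption~\ref{a:design}, each summand has squared $L^2$ norm at most $C(R^d|F|^2+R^{-1}|F|)$, for any frequency cutoff $R>0$. For $|F|>0$ take $R=|F|^{-1/(d+1)}$. In all cases,
\[
\int_QH_F^2\le CJ^{2d}|F|^{1+1/(d+1)} .
\]
Chebyshev's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:structure}]
Call a grid \emph{good} if $T(\Lambda)\le v$, and let $D(x)$ be the probability that $x+A\Z^d$ is good.

\emph{Step 1: most points lie on many good grids.} Let $S=\{x\in B:D(x)<\varepsilon-\eta\}$. By \eqref{campbell},
\[
\operatorname{Cov}\bigl(\one\{\Lambda\text{ good}\},\langle\one_S,1\rangle_\Lambda\bigr)=\int_S(D-\varepsilon)\le-\eta|S| .
\]
By Lemma~\ref{l:avg}, this covariance is at most $(\tau|B||S|)^{1/2}$ in absolute value. So $|S|\le\tau|B|/\eta^2$. Let $G_0=S\cup\{|f|>m\}$, with $m$ so large that $|G_0|\le2\tau|B|/\eta^2$.

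\emph{Step 2: the exceptional set.} We define $G$ tile by tile, and write $Q$ for any tile. If $|G_0\cap Q|>m_0/2$, put all of $Q$ into $G$ and take $g=0$ there. Otherwise define
\[
F_0=G_0\cap Q,\qquad F_{j+1}=F_0\cup\{x\in Q:H_{F_j}(x)>\eta\}.
\]
These sets increase. By Lemma~\ref{l:small} and induction, $|F_j|\le2|F_0|\le m_0$. Put $G\cap Q=F:=\bigcup_jF_j$. For $x\in Q\setminus F$,
\begin{equation}\label{core}
D(x)\ge\varepsilon-\eta,\qquad H_F(x)=\lim_jH_{F_j}(x)\le\eta,\qquad|f(x)|\le m .
\end{equation}
In both cases $|G\cap Q|\le(2J^d/m_0)|G_0\cap Q|$. Summing over tiles gives the stated bound on $|G|$.

\emph{Step 3: the energy bound.} On a tile of the first kind, $e=0$. On a tile of the second kind, let $g\in V$ minimize $\int_{Q\setminus F}(f-g)^2$. Then $e_Q=(f-g)\one_{Q\setminus F}$ is bounded and orthogonal to $V$.

Let $\Gamma$ be the set of good grids that avoid $F$. By \eqref{core}, $\PP(x+A\Z^d\in\Gamma)\ge\varepsilon-2\eta$ for every $x\in Q\setminus F$. If $\Lambda\in\Gamma$, then $e_Q=f-g$ on $\Lambda\cap Q$. So $e_Q$ has the same least-squares residuals as $f$, and $\|e_Q-P_\Lambda e_Q\|_\Lambda^2\le v^2|Q|$. By \eqref{campbell}, the Pythagorean theorem and the definition of $\beta$,
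\[
(\varepsilon-2\eta)\|e_Q\|^2\le\E\bigl[\one\{\Lambda\in\Gamma\}\|e_Q\|_\Lambda^2\bigr]\le\varepsilon v^2|Q|+\E\|P_\Lambda e_Q\|_\Lambda^2\le\varepsilon v^2|Q|+\beta\|e_Q\|^2 .
\]
Rearrange and sum over tiles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the auxiliary randomness, so that $s_0$ is a function of $A$. For $S\subset B$, put $N_\Lambda(S)=\langle\one_S,1\rangle_\Lambda/|B|$. From now on let $\Lambda$ be uniformly shifted, and put $\Lambda'=\Lambda+s_0$, which is also uniformly shifted. By \eqref{campbell} applied to $\Lambda'$, the two probabilities in the theorem equal
\[
\E N_{\Lambda'}\bigl(|f-f_\Lambda|>\widehat q+\lambda T\bigr)\qquad\text{and}\qquad\E N_{\Lambda'}\bigl(|f-f_\Lambda|<\widehat q-\lambda T\bigr),
\]
where $\widehat q$ and $T$ are computed from $\Lambda$. For fixed $S$, both $N_\Lambda(S)$ and $N_{\Lambda'}(S)$ have mean $|S|/|B|$ and variance at most $\tau$.

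Put
\[
t=4/\lambda,\qquad\eta=J^d\tau^{1/(2d+5)},\qquad\varepsilon_0=(\beta+2\eta)(1+t).
\]
We may assume $\eta<1$ and $\varepsilon_0<1$, since otherwise $\Delta\ge1$ for a suitable $C$. Let $v$ be the smallest number with $\PP(T\le v)\ge\varepsilon_0$. Then $\PP(T<v)\le\varepsilon_0$. Lemma~\ref{l:structure} gives nonrandom $G$, $g$ and $e$ with
\[
\|e\|^2\le\frac{1+t}{t}\,v^2|B|,\qquad J^d|G|/|B|\le C\eta .
\]
Put $p=P_\Lambda e$ and $u=\lambda v/2$. We bound four sources of error.

\emph{(i) Small $T$.} We have $\E[N_{\Lambda'}(B)\one\{T<v\}]\le\varepsilon_0+\sqrt\tau\le\varepsilon_0+\eta$.

\emph{(ii) Spoiled tiles.} Let $X$ be the union of the tiles in which $\Lambda$ or $\Lambda'$ meets $G$. The expected number of such tiles is at most $2K^d|G|$. Hence
\[
\E[N_\Lambda(X)+N_{\Lambda'}(X)]\le CJ^d|G|/|B|\le C\eta .
\]
On every other tile $f_\Lambda=g+p$. So $f-f_\Lambda=e-p$ at the points of $\Lambda\cup\Lambda'$ in $B\setminus X$.

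\emph{(iii) Absorbed energy.} We have $\E\|p\|_\Lambda^2\le\beta\|e\|^2$, and $\|p\|_{\Lambda'}^2\le3\|p\|_\Lambda^2$ by Assumption~\ref{a:fit}. If $v>0$, Chebyshev's inequality gives
\[
\E\bigl[N_\Lambda(|p|>u)+N_{\Lambda'}(|p|>u)\bigr]\le\frac{4\beta\|e\|^2}{u^2|B|}\le\beta t(1+t).
\]
If $v=0$, then $p=0$ almost surely and the left side is zero.

\emph{(iv) The distribution of $|e|$.} Let $\mathcal S$ consist of the subsets $\{|e|>z\}$ and $\{|e|<z\}$ of $B$, for $z\in\R$. Put $Z=\sup_{S\in\mathcal S}|N_\Lambda(S)-N_{\Lambda'}(S)|$. Within each of the two nested families, group the sets by the value of $\lfloor|S|/(\eta|B|)\rfloor$. Each set lies between the intersection and the union of its group, and these differ in measure by at most $\eta|B|$. There are at most $8/\eta$ such intersections and unions. Therefore
\[
\E Z\le2\bigl(\eta+\sqrt{8\tau/\eta}\bigr)\le C\eta .
\]

Now suppose $T\ge v$, so that $\lambda T\ge2u$. Using (ii) first on $\Lambda'$ and then on $\Lambda$,
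\begin{align*}
N_{\Lambda'}(|f-f_\Lambda|>\widehat q+\lambda T)&\le N_{\Lambda'}(|e|>\widehat q+u)+N_{\Lambda'}(|p|>u)+N_{\Lambda'}(X),\\
N_{\Lambda'}(|e|>\widehat q+u)&\le Z+N_\Lambda(|f-f_\Lambda|>\widehat q)+N_\Lambda(|p|>u)+N_\Lambda(X).
\end{align*}
By the definition of $\widehat q$, $N_\Lambda(|f-f_\Lambda|>\widehat q)\le\alpha_0N_\Lambda(B)$, which has mean $\alpha_0$. Adding (i)--(iv), the first probability is at most
\[
\alpha_0+\varepsilon_0+\beta t(1+t)+C\eta\le\alpha_0+\beta(1+t)^2+C(1+t)\eta .
\]
Since $\tau=CM^{-1/2}$, this is the first claim.

For the second claim, use the same two inequalities with the sets $\{|f-f_\Lambda|<\widehat q-\lambda T\}$, $\{|e|<\widehat q-u\}$ and $\{|f-f_\Lambda|<\widehat q\}$. The last of these has $N_\Lambda$-measure at most $(1-\alpha_0)N_\Lambda(B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Given $(A,s_0,U)$, coverage depends on finitely many values of $Y(s_0-U+\cdot)$. By stationarity, its probability is unchanged if this field is replaced by $Y$. Now condition on $Y$ and apply Theorem~\ref{thm:main} to $f=Y|_B$. The isotropic case is design (R).
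\end{proof}

\subsection{The sampling theorem}

We first record a bound on $\beta$. Suppose that $\|g\|_\Lambda^2\ge c_0\|g\|^2$ for all $g\in V$ and all $\Lambda$. Let $(\phi_i)$ be an orthonormal basis of $V$. Then
\[
\|P_\Lambda e\|_\Lambda^2=\sup_{g\in V\setminus\{0\}}\frac{\langle e,g\rangle_\Lambda^2}{\|g\|_\Lambda^2}\le c_0^{-1}\sum_i\langle e,\phi_i\rangle_\Lambda^2 .
\]
If $e\perp V$, each $\langle e,\phi_i\rangle_\Lambda$ has mean zero. So \eqref{kendall} gives
\begin{equation}\label{betabound}
\E\|P_\Lambda e\|_\Lambda^2\le c_0^{-1}\sum_i\Var\langle e\phi_i,1\rangle_\Lambda=c_0^{-1}\int\sum_i|\widehat{e\phi_i}(\zeta)|^2\,\mu(d\zeta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}(a)]
\emph{Step 1: the space.} Let $\delta>0$ be small. Consider the functions in the Sobolev space $H^{(d+1)/2}(\R^d)$ that vanish outside $Q$. They are continuous. On them define the quadratic form
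\[
\mathcal E(F)=(2\pi)^{-d}\int_{|\xi|\ge b'}|\widehat F(\xi)|^2(1+|\xi|)^{d+1}d\xi .
\]
The quantity $\|F\|^2+\mathcal E(F)$ is equivalent to the squared Sobolev norm, and it bounds $c\|F\|_\infty^2$. The constants do not depend on $J$. By Rellich's theorem, $\mathcal E$ has an orthonormal eigenbasis in $L^2(Q)$, with eigenvalues tending to infinity. Let $V$ be spanned by the eigenfunctions with eigenvalue at most $\delta^2$, and let $\Pi$ be the orthogonal projection onto $V$. Since $\delta^2\|F-\Pi F\|^2\le\mathcal E(F-\Pi F)\le\mathcal E(F)$,
\begin{equation}\label{approx}
\|F-\Pi F\|_\infty\le C\delta^{-1}\mathcal E(F)^{1/2}.
\end{equation}
Define $w(\xi)=1$ for $|\xi|<b'$, and $w(\xi)=\delta(1+|\xi|)^{-d-1}$ otherwise. For $F$ in $V$ or in its complex span,
\begin{equation}\label{weight}
(2\pi)^{-d}\int|\widehat F|^2/w\le(1+\delta)\|F\|^2 .
\end{equation}
On any translate of the dual lattice, the values of $w$ outside $\{|\xi|<b'\}$ sum to at most $C\delta$.

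\emph{Step 2: stability.} For $\Lambda=y+A\Z^d$, Parseval's identity gives
\[
\|F\|_\Lambda^2=(2\pi)^{-d}\int\Bigl|\sum_{\zeta\in L^*\cup\{0\}}\widehat F(\xi+\zeta)e^{i\zeta\cdot y}\Bigr|^2d\xi ,
\]
where the integral is over a fundamental cell of the dual lattice. Split $F\in V$ as $F_1+F_2$, with frequencies inside and outside $\{|\xi|<b'\}$. As $b'\le\pi$, the dual translates of this ball are disjoint, so $\|F_1\|_\Lambda=\|F_1\|$. The Cauchy--Schwarz inequality and \eqref{weight} give $\|F_2\|_\Lambda^2\le C\delta\|F\|^2$. Also $\|F_2\|\le\delta\|F\|$. Hence
\[
(1-C\sqrt\delta)\|F\|^2\le\|F\|_\Lambda^2\le(1+C\sqrt\delta)\|F\|^2 ,
\]
and Assumption~\ref{a:fit} holds for small $\delta$ and all $J\ge2\sqrt d$.

\emph{Step 3: the aliasing coefficient.} By duality and \eqref{weight},
\[
\sum_i|\widehat{e\phi_i}(\zeta)|^2=\bigl\|\Pi\bigl(e\exp(-i\zeta\cdot x)\bigr)\bigr\|^2\le(1+\delta)(2\pi)^{-d}\int w(\xi-\zeta)|\widehat e(\xi)|^2d\xi .
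\]
Moreover, $\int w(\xi-\zeta)\mu(d\zeta)\le a(b')+C\delta$ for every $\xi$. So \eqref{betabound} yields $\beta\le a(b')+C\sqrt\delta$, whatever the value of $J$.

\emph{Step 4: the method.} Choose a smooth $\varphi_0:\R^d\to[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on a set of measure at least $1-\delta$. Let $\varphi$ equal $\varphi_0(\cdot/J)$ on $Q$, and repeat it on each tile. In Algorithm~\ref{alg}, draw $U$ uniformly from $\{\varphi=1\}$ and use $f(x)=\varphi(x)Y(s_0-U+x)$. Then $f(U)=Y(s_0)$.

Argue as in Corollary~\ref{cor:fixed}, applying Theorem~\ref{thm:main} to $\varphi Y$. Conditioning a uniform $U$ on $\{\varphi=1\}$ shows that the miscoverage is at most $(\alpha_0+\Delta)/(1-\delta)$. Since $a(b')<\alpha$, we can fix $\delta$, $\alpha_0$ and $\lambda$, independently of $J$, so that this is at most $\alpha$ whenever $M$ is large enough given $J$.

\emph{Step 5: the length.} Let $g$ be as in the theorem, written in the coordinates of the algorithm. With a smooth frequency cutoff, write $\varphi_0(\cdot/J)=\varphi_1+\varphi_2$. Here $\widehat\varphi_1$ is supported in $\{|\xi|<b'-b\}$, and $\|\varphi_2\|_{H^{d+1}}=O(J^{-N})$ for every $N$, because $\widehat\varphi_0$ decays rapidly. The function $\varphi_1g$ has spectrum in $\{|\xi|<b'\}$. By Bernstein's inequality, the derivatives of $g$ of order at most $d+1$ are bounded by $C\|g\|_\infty$. So $\mathcal E(\varphi_0(\cdot/J)g)^{1/2}=O(J^{-N})\|g\|_\infty$. By \eqref{approx}, on each tile $\varphi g$ is within $O(J^{-N})\|g\|_\infty$ of $V$ in the uniform norm.

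At the grid points, $f$ is therefore within
\[
r=\max_{x\text{ used}}|Y(x)-g(x)|+O(J^{-N})\|g\|_\infty
\]
of a function that belongs to $V$ on each tile. The mean square of the least-squares residuals on each tile is then at most $r^2$. Hence $T\le Cr$ and $\widehat q\le r/\sqrt{\alpha_0}$.

Finally, $\|F\|_\infty\le C\|F\|\le C\|F\|_\Lambda$ for $F\in V$. If $Y=g$, this gives $|f_\Lambda(U)-f(U)|\le CJ^{d/2}r$. Taking $N>d/2$ and $J$ large proves both bounds. Resolvability follows by letting $\gamma\to0$.
\end{proof}

Both lower bounds rest on the following observation.

\begin{lemma}\label{l:wave}
Fix $A$, $\omega\in\R^d$ and $\zeta\in L^*$, and let the target be uniform in a cell. With a common phase $\Phi$, the fields $Y_\omega$ and $Y_{\omega+\zeta}$ agree on $A\Z^d$. For $0<\ell\le1$,
\[
\PP\bigl(|Y_{\omega+\zeta}(s_0)-Y_\omega(s_0)|\le\ell\bigr)\le\sqrt\ell .
\]
\end{lemma}

\begin{proof}
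Write $\zeta=2\pi A^{-\top}m$ with $m\in\Z^d\setminus\{0\}$. Agreement on the grid is immediate. Modulo $2\pi$, the phases $\omega\cdot s_0+\Phi$ and $\zeta\cdot s_0=2\pi m\cdot o$ are independent and uniform. So the two values at $s_0$ are independent with the arcsine law. That law has a convex symmetric density on $(-1,1)$. It therefore gives an interval of length $2\ell$ mass at most $\pi^{-1}\arccos(1-2\ell)=\frac2\pi\arcsin\sqrt\ell\le\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}(b)]
Suppose that $\widehat C_n$ resolves $b$. The function $\xi\mapsto\mu\{\zeta:|\zeta-\xi|<b\}$ is lower semicontinuous. So for some $\ell\in(0,1)$ it exceeds $\alpha+2\sqrt\ell$ on a nonempty bounded open set $W$.

Let $r_n(\omega,A)$ be the probability, given $A$ and under $Y_\omega$, that $\widehat C_n$ contains a point farther than $\ell$ from $Y_\omega(s_0)$. Suppose that $\xi=\omega+\zeta$ with $|\omega|<b$ and $\zeta\in L^*$. There is at most one such $\zeta$. By Lemma~\ref{l:wave}, the miscoverage under $Y_\xi$, given $A$, is at least $1-\sqrt\ell-r_n(\omega,A)$. Validity under $Y_\xi$ therefore gives
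\[
\E\sum_{\zeta\in L^*}\one\{|\xi-\zeta|<b\}\,r_n(\xi-\zeta,A)\ge\sqrt\ell\qquad\text{for all }\xi\in W .
\]
Integrate over $W$. The number of dual points within $b$ of $W$ is bounded by a constant $C_W$. So
\[
\sqrt\ell\,|W|\le C_W\int_{|\omega|<b}\E\,r_n(\omega,A)\,d\omega .
\]
The right side tends to zero by dominated convergence, which is a contradiction.
\end{proof}

\subsection{Length}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
(a) We first show that $a(\rho)\le C\rho^\kappa$ for $\rho\le1$. Under (R), the dual point $2\pi\Theta m$ lies within $\rho$ of $\xi$ with probability at most $C(\rho/|m|)^{d-1}$. The probability is zero unless $\bigl|2\pi|m|-|\xi|\bigr|<1$. There are at most $C(1+|\xi|)^{d-1}$ such $m\ne0$, and each has $|m|\ge c(1+|\xi|)$. Under (M), the point $2\pi\nu\Theta m$ has a density at most $C|m|^{-d}$, supported in $2\pi|m|\le|\xi|\le4\pi|m|$. Summing over $m$ shows that $\mu$ has a bounded density.

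By scaling, a polynomial $g\in V$ with $\|g\|=1$ satisfies $|g|\le CJ^{-d/2}$ and $|\nabla g|\le CJ^{-d/2-1}$ on $Q$. Comparing a Riemann sum with its integral gives $\bigl|\|g\|_\Lambda^2-1\bigr|\le C/J$. So Assumption~\ref{a:fit} holds for $J\ge C$. By \eqref{betabound} and Lemma~\ref{l:avg},
\[
\beta\le C\,a(1/J)\,J^d\sum_i\|\phi_i\|_\infty^2\le CJ^{-\kappa}.
\]
Take $\alpha_0=\alpha/4$, $\lambda=4$, and $J=C\alpha^{-1/\kappa}$ so that $4\beta\le\alpha/2$. Then take $M\le C\alpha^{-C}$ so that the second term of $\Delta$ is at most $\alpha/4$. Corollary~\ref{cor:fixed} gives validity.

For bounded $r$ on a tile, $\|P_\Lambda r\|_\infty\le CJ^{-d/2}\|r\|_\Lambda\le C\|r\|_\infty$. Apply this to the difference between $f$ and its Taylor polynomial. Every residual is at most $CJ^s|Y|_s$, and hence so are $\widehat q$ and $T$, up to a constant.

(b) For $\rho\le1$, we choose a bounded set $W$ with the following property. For every $A$, the balls $\{|\xi-\zeta|<\rho\}$, $\zeta\in L^*$, that are contained in $W$ fill at least a fraction $c_1\rho^\kappa$ of $W$. Under (M), a large ball works. Under (R), take $W=\{\bigl||\xi|-2\pi\bigr|<\rho\}$, which contains the ball around each shortest dual vector. Set $c_1\rho^\kappa=4\alpha$, which is possible for small $\alpha$.

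Let $R=c\rho^{-s}$, with $c$ such that $|RY_\omega|_s\le1$ for all $|\omega|<\rho$. Let $n(\omega,A)$ be the probability, given $A$ and under $RY_\omega$, that the interval covers and has length at most $R/100$. By Lemma~\ref{l:wave}, the miscoverage under $RY_{\omega+\zeta}$, given $A$, is at least $(n(\omega,A)-\frac1{10})_+$ for every $\zeta\in L^*$. Averaging the validity of the method under $RY_\xi$ over $\xi\in W$ gives
\[
\alpha\ge4\alpha\cdot\frac1{|\{|\omega|<\rho\}|}\int_{|\omega|<\rho}\E\bigl(n(\omega,A)-\tfrac1{10}\bigr)_+\,d\omega .
\]
So some $|\omega|<\rho$ has $\E\,n(\omega,A)\le0.35$. Under $RY_\omega$, the probability of a length at most $R/100$ is then at most $0.35+\alpha<1/2$. Finally, $R\ge c\,\alpha^{-s/\kappa}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matern}]
Constants may depend on $\alpha,d,k,s$. Condition on the grid and the window. In physical units, each residual is a sum $\sum_xc_xY(x)$ over a set of diameter at most $Ch$. It has $\sum|c_x|\le C$ and annihilates polynomials of degree below $k$. Hence $|\sum_xc_xe^{i\xi\cdot x}|\le C\min(1,|h\xi|^k)$, and the second moment of the residual is at most
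\[
C\int\min(1,|h\xi|^{2k})(1+|\xi|)^{-2s-d}d\xi\le Ch^{2s}.
\]
The length is at most a constant times the largest of a bounded number of residuals.
\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
(a) The dual points are $2\pi\nu m$, $m\ne0$. At a frequency with $x=|\xi|/(2\pi)$ not an integer, $\mu$ has density $(2\pi)^{-1}\sum_{x/2<m<x}1/m$. With $N=\lfloor x\rfloor$, the sum has $\lceil N/2\rceil$ terms, each at most $1/(\lfloor N/2\rfloor+1)$. So the sum is at most $1$, with equality for $1<x<2$. Thus $a(b)=b/\pi$ for $b\le\pi$, and Theorem~\ref{thm:sampling} applies.

(b) Put $r=b/(2\pi)\le1/2$. Then $a(b)$ is the supremum over $t$ of the fraction of the circle $\{|x|=t\}$ that lies within $r$ of $\Z^2\setminus\{0\}$. The disc around $m$ covers a fraction at most $\pi^{-1}\arcsin(r/|m|)$, with equality when $t^2=|m|^2-r^2$. The four points with $|m|=1$ give $a(b)\ge\frac4\pi\arcsin r$. This proves the negative claim.

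By convexity, $\arcsin(r/|m|)\le|m|^{-1}\arcsin r$. So the reverse inequality follows if
\[
\Sigma(t):=\sum_{m\ne0:\ ||m|-t|<r}\frac1{|m|}\le4\qquad\text{for all }t .
\]
By Sierpi\'nski's theorem (see \citep{huxley}), the disc $\{|x|\le t\}$ contains $\pi t^2+O(t^{2/3})$ lattice points. So $\Sigma(t)\le4\pi r+O(t^{-1/3})<4$ when $r\le1/4$ and $t$ exceeds an absolute constant $t_0$.

For $t\le t_0$ and $r$ small enough, all terms have the same value $n=|m|^2$. At most $\lfloor\sqrt n\rfloor$ such points have $m_1\ge1$ and $m_2\ge0$, so there are at most $4\sqrt n$ in total. Again $\Sigma(t)\le4$. Hence $a(b)=\frac4\pi\arcsin(b/2\pi)$ for all small $b$, and Theorem~\ref{thm:sampling}(a) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
Fix $\delta>0$ and an integer $N$. Choose $y_1<\dots<y_N$ recursively so that, when all data equal $y_j$, the interval lies below $y_{j+1}$ with probability at least $1-\delta$. This probability is over the target and the randomization of the method.

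Let $\Phi$ be uniform on $[0,1]$. Put $Y(x)=y_j$ when the fractional part of $x_1+\Phi$ lies in $[(j-1)/N,j/N)$. This field is stationary. All data equal $y_j$ for a uniform index $j$, which is independent of the target. The value at the target is $y_{j'}$, where $j'$ is uniform and independent of $j$. So the miscoverage is at least $\PP(j'>j)-\delta=\frac12(1-1/N)-\delta$. Let $N\to\infty$ and $\delta\to0$.
\end{proof}

\end{document}
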